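# Exact Adaptive Capability of Fixed-Weight Recurrent Neural Networks for Series-Parallel System Identification over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

A recurrent neural network with fixed weights is known to adapt, over a finite horizon, to an environmental process that is observable or constant. This letter determines exactly how well such a network can adapt, for all time, to an arbitrary bounded environmental process. The benchmark is the series-parallel identifier that is told the environment. Over all continuous plants with sensitivity at most \(M\) to the environment, the worst-case value of the best asymptotic root mean square error is \(M\) times the Hausdorff measure of noncompactness of the process in \(L^2\), and no identifier of any kind does better. In particular, a process can be adapted to for every continuous plant if and only if its values form a relatively compact set of random variables. Exact formulas are also obtained for networks that tolerate perturbation of their neurons, under both pointwise and time-averaged error. For a stationary environment, the three formulas are governed by its continuous spectrum, its spectrum at irrational frequencies, and its Pinsker \(\sigma\)-field.

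## 1 Introduction

The neural filtering theorem of Lo (1994) says that a recurrent neural network can approximate an optimal filter on any finite time interval. The theorem allows for an uncertain environmental process, so a network can adapt without changing its weights. Such a network is called accommodative. The phenomenon has also been studied by Cotter and Conwell (1990) and Prokhorov, Feldkamp, and Tyukin (2002), among others.

Lo (2009) asked which environmental processes can be accommodated in series-parallel identification, and how accurately. He called a process adaptation-fit if the best identifier that is not told the process eventually performs almost as well as the best one that is. He gave two sufficient conditions, observability and constancy, and showed that a network attains the corresponding accuracy up to any prescribed final time. That network depends on the final time, and neither condition is necessary.

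Subsequent work has supplied further sufficient conditions. Tyukin, Prokhorov, and van Leeuwen (2008) recovered constant parameters with a fixed-weight network, assuming small noise and a nondegeneracy condition on the excitation. Lo and Guo (2016) treated filtering in an observable environment. Bishop and Bonilla (2023) removed the finite horizon when the observations are stationary and the optimal filter is a finite-dimensional recursion that contracts on average. In the literature on in-context learning, Jeon, Lee, Lei, and Van Roy (2024) bounded the time-averaged loss of the Bayes predictor by a rate-distortion function of a latent parameter, and Qin, Jiang, and Zhu (2026) analyzed regression with autoregressively drifting coefficients. These results neither characterize the environments that can be accommodated nor give the exact worst-case error.

This letter does both, with no stationarity, stability, or excitation assumption on the plant. The problem is formulated in section 2. In section 3, it is proved that one finite network can match, for all large times, any finite-window identifier that is given a clock and finitely many bits about the environment. An example shows that the finite horizon in Lo's theorem cannot simply be deleted.

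The main theorem, theorem 3, is in section 4. It states that the worst-case asymptotic error is exactly \(M\chi(\theta)\), where \(M\) is the sensitivity of the plant and \(\chi(\theta)\) measures the noncompactness of the environmental process \(\theta\). For networks that must tolerate small perturbations, the error is exactly \(M\rho(\theta)\), where \(\rho(\theta)\) is the distance from \(\theta\) to the periodic processes. Constancy is the simplest case in which both numbers vanish. Section 5 gives the corresponding formula for the time-averaged error.

Several ideas in the proofs are borrowed. The martingale step in section 3 is a form of merging of opinions (Blackwell & Dubins, 1962; Kalai & Lehrer, 1994). Storing an infinite sequence in one real parameter of a network is due to Siegelmann and Sontag (1994). The relation between perturbation-tolerant networks and finite automata appears in Casey (1996) and Omlin and Giles (1996). Probing at sparse times in section 4 is modeled on Kushnirenko's (1967) characterization of discrete spectrum by sequence entropy. Section 5 uses exponential weighting (Vovk, 1990; Cesa-Bianchi & Lugosi, 2006) and a distortion-rate function like that of Ziv (1980), and the link between zero entropy and filtering goes back to Furstenberg (1967). To our knowledge, the three formulas and the resulting characterizations are new.

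The distinctions have a physical meaning. Suppose that a vibration path is modulated by a rotating shaft and is excited only occasionally. If the speed is known and the phase is not, an ideal network can identify the path for all time. A network of finite precision is guaranteed to do so only if the speed is commensurate with the sampling rate. If the speed is uncertain too, vanishing error can be guaranteed only on average over time.

## 2 Formulation of System Identification

We write \(|\cdot|\) for the Euclidean norm and \(\|X\|=(E|X|^2)^{1/2}\). Logarithms are natural. The environmental process \(\theta=(\theta_t)\) is an arbitrary stochastic process in a compact convex set \(\Theta\subset R^k\). A plant obeys

\[
y(t)=f(x_t,\theta_t,\xi_t),\qquad x_t=(y(t-1),\dots,y(t-p),u(t),\dots,u(t-q)),\qquad t\ge1, \tag{2.1}
\]

where \(f\) is a Borel function. The outputs lie in a closed ball \(Y\) of radius \(B\) and the inputs in a closed ball \(U\), both centered at the origin. Let \(\mathcal G_t\) be the \(\sigma\)-field generated by the whole path \(\theta\), the outputs before time \(t\), and the inputs up to time \(t\). The disturbances \(\xi_t\) are identically distributed, and \(\xi_t\) is independent of \(\mathcal G_t\). The input may be deterministic, random, or produced by feedback. We regard the input and the initial values as part of the specification of a plant.

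Put \(g(x,\vartheta)=E f(x,\vartheta,\xi_1)\). The optimal identifier that is told the environment has the output

\[
G_t:=g(x_t,\theta_t)=E[y(t)\mid\mathcal G_t].
\]

A plant is called continuous if \(g\) is continuous. For \(M>0\), let \(\mathcal P_M\) be the class of continuous plants, of all orders, dimensions, and bounds, that are driven by \(\theta\) and satisfy

\[
|g(x,\vartheta)-g(x,\vartheta')|\le M|\vartheta-\vartheta'|. \tag{2.2}
\]

At time \(t\), a series-parallel identifier receives \(v(t)=(y(t-1),u(t))\in V:=Y\times U\). Its output \(\alpha(t)\) is measurable with respect to \(\mathcal F_t=\sigma(v(1),\dots,v(t))\). We measure its error by

\[
e(\alpha)=\limsup_{t\to\infty}\|G_t-\alpha(t)\|,\qquad
\bar e(\alpha)=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\|G_t-\alpha(t)\|^2\Big)^{1/2}.
\]

The best identifier is \(\hat y(t)=E[y(t)\mid\mathcal F_t]=E[G_t\mid \mathcal F_t]\). In the terminology of Lo (2009), \(\theta\) is adaptation-fit to within an error of \(\epsilon\) if \(\|G_t-\hat y(t)\|^2<\epsilon\) for all large \(t\).

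Fix a bounded, continuous, nonconstant activation function \(a\), such as \(\tanh\). A network is an identifier with one finite hidden layer of fully interconnected neurons:

\[
h(t)=a\big(Wh(t-1)+W'v(t)+b\big),\qquad \alpha(t)=Ch(t). \tag{2.3}
\]

The weights and the initial state \(h(0)\) are fixed. In a \(\delta\)-perturbed run, an arbitrary random vector of Euclidean norm at most \(\delta\) is added to \(h(t)\) at every \(t\ge0\).

**Definition 1.** For a given plant, \(\mathcal E_{\rm any}\) is the infimum of \(e(\alpha)\) over all identifiers, and \(\mathcal E_{\rm net}\) is its infimum over all networks. The robust error \(\mathcal E_{\rm rob}\) is the infimum, over all networks and all \(\delta>0\), of the supremum of \(e(\alpha)\) over the \(\delta\)-perturbed runs. The numbers \(\bar{\mathcal E}_{\rm any}\), \(\bar{\mathcal E}_{\rm net}\), and \(\bar{\mathcal E}_{\rm rob}\) are defined in the same way from \(\bar e\).

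Clearly \(\mathcal E_{\rm any}\le\mathcal E_{\rm net}\le\mathcal E_{\rm rob}\), and likewise with bars. Adaptation fitness to within every error means that \(\mathcal E_{\rm any}=0\). As in Lo (2009), the network may depend on the joint law of the signals.

## 3 Accommodating an Environmental Process for All Time

The window of length \(n\) is \(w_t=(v(t),\dots,v(t-n+1))\in V^n\), defined for \(t\ge n\). If \(n\ge p+q+1\), it contains \(x_t\). Our constructions use the following theorem of Hornik (1991).

**Theorem 1.** *If \(a\) is bounded, continuous, and nonconstant, then the finite sums \(\sum_j c_j\,a(\omega_j\cdot x+b_j)\) are uniformly dense in the continuous functions on any compact subset of a Euclidean space.*

The next lemma provides a network that follows an arbitrary schedule and retains one early decision forever.

**Lemma 1.** *Let \(n\ge2\), let \((s_t)\) be any sequence in a finite set \(S\), and let \(r\) be a Borel function of \(w_n\) with values in \(\{1,\dots,J\}\). Let the maps \(\Gamma(s,j,\cdot):V^n\to Y\) be continuous. For each \(\epsilon\in(0,1)\), there are a network and an event \(\Omega_0\) of probability at least \(1-\epsilon\) such that, for all \(t>n\),*

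\[
|\alpha(t)|\le B+\epsilon\ \text{ everywhere},\qquad |\alpha(t)-\Gamma(s_t,r,w_t)|\le\epsilon\ \text{ on }\Omega_0 .
\]

*If \((s_t)\) is periodic, the network can be chosen so that this holds for all \(\delta\)-perturbed runs, for some \(\delta>0\). If \(J=1\), then \(\Omega_0\) is the sure event and the network does not depend on the law of the signals.*

**Proof.** The hidden layer consists of four groups of neurons. Their linear readouts are a clock \(c(t)\), a delay line \(d(t)\), a latch \(m(t)\), and the output \(\alpha(t)\). We prescribe each readout at time \(t\) as a continuous function, on a compact domain, of \(v(t)\) and the readouts at time \(t-1\). By theorem 1, a group can carry out its prescription to within any \(\beta\in(0,1/4]\). Since the old readouts are linear in \(h(t-1)\), the result has the form of equation 2.3. Put \(I_i=[i-\frac14,i+\frac14]\).

*The clock.* We choose labels \(i_t\in\{1,\dots,K\}\) such that \(i_t\) determines \(s_t\) and whether \(t=n\), and we arrange that \(c(t-1)\in I_{i_t}\) for all \(t\ge1\).

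In general, let the labels number the set \(S\times\{0,1\}\). Take a continuous \(\varphi\) on \([0,K+1]\) with \(\varphi(i-\frac14)=0\) and \(\varphi(i+\frac14)=K+1\) for \(1\le i\le K\). The clock group reads only \(c\) and computes \(c(t)=\tilde\varphi(c(t-1))\), where \(|\tilde\varphi-\varphi|\le\frac14\). By the intermediate value theorem, each \(\tilde\varphi(I_i)\) contains \(I_1\cup\dots\cup I_K\). Choosing preimages backward in time shows that the compact sets

\[
\{c:\tilde\varphi^{\,t-1}(c)\in I_{i_t}\text{ for }1\le t\le T\}
\]

are nonempty. They decrease with \(T\), and we take \(c(0)\) in their intersection.

If \((s_t)\) has period \(\tau\), we use a counter instead. Let \(K=n+\tau\), let the labels run through \(1,2,\dots,K\), and let \(K\) be followed by \(n+1\). Put \(c(0)=1\) and prescribe \(c(t)\) to be the successor of \(i\) when \(c(t-1)\in I_i\). An error of at most \(\beta\) leaves \(c(t)\) in the correct interval. In both cases the readout is nonzero, so \(c(0)\) can be set through \(h(0)\). The other groups start at zero.

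*The delay line.* Let \(p_V\) be the nearest-point projection onto \(V\), let \(d=(d_1,\dots,d_{n-1})\), and put

\[
\hat w_t=\big(v(t),\,p_Vd_1(t-1),\dots,p_Vd_{n-1}(t-1)\big).
\]

Prescribe \(d(t)\) to be the first \(n-1\) entries of \(\hat w_t\). Since \(p_V\) is nonexpansive, each entry of \(\hat w_t\) is within \(n\beta\) of the corresponding entry of \(w_t\) for all \(t\ge n\).

*The latch.* By inner regularity, there are compact subsets \(K_j\) of the disjoint sets \(\{w:r(w)=j\}\) such that \(\Omega_0=\{w_n\in\bigcup_jK_j\}\) has probability at least \(1-\epsilon\). If \(J=1\), take \(K_1=V^n\). Choose a continuous \(\Lambda:V^n\to[1,J]\) equal to \(j\) on a neighborhood of \(K_j\). Choose also a continuous partition of unity \(\mu_1,\dots,\mu_J\) on the real line with \(\mu_j=1\) on \(I_j\).

Prescribe \(m(t)=\Lambda(\hat w_t)\) if the interval containing \(c(t-1)\) signals that \(t=n\), and \(m(t)=\sum_jj\mu_j(m(t-1))\) otherwise. For small \(\beta\), we have \(m(n)\in I_r\) on \(\Omega_0\). By induction, \(m(t)\in I_r\) on \(\Omega_0\) for all \(t\ge n\).

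*The output.* Prescribe \(\alpha(t)=\sum_j\mu_j(m(t-1))\Gamma(s,j,\hat w_t)\), where \(s\) is the symbol determined by the interval containing \(c(t-1)\). This value always lies in \(Y\). On \(\Omega_0\), it equals \(\Gamma(s_t,r,\hat w_t)\) for \(t>n\).

All these prescriptions are continuous on the compact domain where \(c\in\bigcup_iI_i\), \(m\in[-1,J+1]\), and each \(d_j\) is within distance 1 of \(V\). The readouts never leave this domain. Uniform continuity of \(\Gamma\) gives the asserted bounds for small \(\beta\).

In the periodic case, we used only that each readout is within \(\beta\) of its prescribed value. It therefore suffices to build the groups with error \(\beta/2\) and to take \(\delta\) so small that a perturbation changes each readout by at most \(\beta/2\). ∎

The main theorem of this section says that a network can do without side information that takes finitely many values. The plant need not be continuous.

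**Theorem 2.** *Let \(Z\) be a function of the path \(\theta\) with finitely many values. Let \(\gamma_t(z,\cdot):V^L\to Y\), \(t\ge1\), be an equicontinuous family, and let \(w_t\) be the window of length \(L\). Then*

\[
\mathcal E_{\rm net}\le\limsup_{t\to\infty}\|G_t-\gamma_t(Z,w_t)\|. \tag{3.1}
\]

*If \(\gamma_t\) is periodic in \(t\), the same bound holds for \(\mathcal E_{\rm rob}\).*

**Proof.** Write \(P_t=E[\,\cdot\mid\mathcal F_t]\), \(Q_t=E[\,\cdot\mid\mathcal F_t,Z]\), and \(\pi_t(z)=\Pr(Z=z\mid\mathcal F_t)\). The bounded martingales \(\pi_t(z)\) converge in \(L^2\). Both conditioning \(\sigma\)-fields lie in \(\mathcal G_t\), so \(P_tG_t=P_ty(t)\) and \(Q_tG_t=Q_ty(t)\).

The output \(y(t)\) is \(\mathcal F_{t+1}\)-measurable. Hence, on \(\{Z=z\}\),

\[
Q_ty(t)=\frac{P_t[y(t)1_{\{Z=z\}}]}{\pi_t(z)}=\frac{P_t[y(t)\pi_{t+1}(z)]}{\pi_t(z)} .
\]

Subtracting \(P_ty(t)\), taking norms and expectations, and summing over \(z\), we get

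\[
E|(Q_t-P_t)G_t|\le B\sum_zE|\pi_{t+1}(z)-\pi_t(z)|\to0 .
\]

Since \(|(Q_t-P_t)G_t|\le2B\), it follows that \(\|(Q_t-P_t)G_t\|\to0\).

Put \(G_t'=\gamma_t(Z,w_t)\). Then \(Q_tG'_t=G'_t\), and so

\[
G_t-P_tG_t'=(I-Q_t)(G_t-G_t')+(Q_t-P_t)G_t+P_t(G_t-G_t').
\]

The operators \(I-Q_t\), \(Q_t-P_t\), and \(P_t\) are orthogonal projections with mutually orthogonal ranges. Therefore

\[
\|G_t-P_tG_t'\|^2\le\|G_t-G_t'\|^2+o(1). \tag{3.2}
\]

It remains to approximate \(P_tG_t'=\sum_z\pi_t(z)\gamma_t(z,w_t)\) by a network, uniformly over all large \(t\).

Fix \(\epsilon\in(0,1)\). Choose \(n\ge\max(L,2)\) such that \(\big\|\sum_z|\pi_t(z)-\pi_n(z)|\big\|\le\epsilon\) for all \(t\ge n\), and regard each \(\gamma_t\) as a function of the window of length \(n\). Let \(\pi^1,\dots,\pi^J\) be an \(\epsilon\)-net of the probability vectors in the \(\ell^1\) norm. Let \(r\) be the index of a point of this net nearest to \(\pi_n\); it is a Borel function of \(v(1),\dots,v(n)\).

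By the Arzelà–Ascoli theorem, there are finitely many members \(\gamma^s\) of the family and a sequence \((s_t)\) with \(\sup|\gamma_t-\gamma^{s_t}|\le\epsilon\). If \(\gamma_t\) is periodic, we take \((s_t)\) periodic. The maps \(\Gamma(s,j,w)=\sum_z\pi^j(z)\gamma^s(z,w)\) satisfy

\[
\|\Gamma(s_t,r,w_t)-P_tG_t'\|\le(1+2B)\epsilon,\qquad t\ge n .
\]

The network of lemma 1 satisfies \(\|\alpha(t)-\Gamma(s_t,r,w_t)\|\le\epsilon+(2B+\epsilon)\sqrt\epsilon\) for all \(t>n\). In the periodic case, so do its perturbed runs. Combining these bounds with equation 3.2 and letting \(\epsilon\to0\) completes the proof. ∎

**Example 1.** Theorem 2 gives infinite-horizon versions of both of Lo's conditions.

First, let the plant be in \(\mathcal P_M\), and let \(\Psi_t(z,\cdot)\) be an equicontinuous family of \(\Theta\)-valued estimators on a window that contains \(x_t\). Taking \(\gamma_t=g(x,\Psi_t)\) gives

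\[
\mathcal E_{\rm net}\le M\limsup_t\|\theta_t-\Psi_t(Z,w_t)\| .
\]

For constant \(Z\), this is the bound of Lo's observability theorem, now attained by one network for all large times. For general \(Z\), the environment need only be observable given \(Z\).

Second, let \(\theta\) be constant in time, let \(g\) be merely Borel, and suppose that the law of \((x_t,\theta)\) does not depend on \(t\). Approximating \(g\) by a continuous \(Y\)-valued function in \(L^2\) of this law, and letting \(Z\) be a fine quantization of \(\theta\), gives \(\mathcal E_{\rm rob}=0\).

**Example 2.** Observability from the entire past does not suffice for an infinite horizon. Suppose that \(a\) is Lipschitz. Let \(\zeta_1,\zeta_2,\dots\) be independent fair signs, and consider

\[
\theta_t=\big(\zeta_t/t,\ T_t(\zeta_1,\dots,\zeta_{t-1})\big),\qquad y(t)=\theta_t,\qquad y(0)=0,
\]

where the \(T_t\) are deterministic sign-valued functions. Since \(\|\theta_t-E[\theta_t\mid\mathcal F_t]\|=1/t\), we have \(\mathcal E_{\rm any}=0\). We choose the \(T_t\) inductively so that \(\mathcal E_{\rm net}\ge1\).

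Consider the networks with at most \(t\) neurons whose weights and initial state have entries in \([-t,t]\). They have \(O(t^2)\) parameters, and \(\alpha(t)\) is Lipschitz in these with constant \(e^{O(t\log t)}\). Clip the second coordinate of \(\alpha(t)\) to \([-1,1]\), which cannot increase the error. The resulting functions \(\phi\) of \((\zeta_1,\dots,\zeta_{t-1})\) have a uniform \(1/t\)-net of size \(e^{O(t^3\log t)}\).

By Hoeffding's inequality, a uniformly chosen \(T_t\) has \(E[T_t\phi]>1/t\) for a given \(\phi\) with probability at most \(\exp(-2^{t-2}/t^2)\). For large \(t\), some \(T_t\) therefore satisfies \(E[T_t\phi]\le2/t\) for all these \(\phi\), so that \(\|T_t-\phi\|^2\ge1-4/t\). Every fixed network belongs to the class for all large \(t\), which proves the claim.

## 4 Compactness Is Equivalent to Adaptation Fitness

We now regard each \(\theta_t\) as a point of the Hilbert space \(L^2\) of random vectors in \(R^k\).

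**Definition 2.** Let

\[
\chi(\theta)=\inf_{(\eta_t)}\ \limsup_{t\to\infty}\|\theta_t-\eta_t\|,
\]

where the infimum is over sequences in \(L^2\) with only finitely many distinct members. Let \(\rho(\theta)\) be the same infimum over periodic sequences in \(L^2\).

Thus \(\chi\le\rho\). The number \(\chi\) is the Hausdorff measure of noncompactness of the set \(\{\theta_t:t\ge1\}\), and it vanishes exactly when that set is relatively compact. Allowing all sequences \((\eta_t)\) with relatively compact range does not change \(\chi\).

Neither conditioning on \(\theta\) nor projecting onto \(\Theta\) increases \(\|\theta_t-\eta_t\|\). After a further approximation by simple functions, we may therefore assume in both infima that each \(\eta_t\) is a function of \(\theta\) with finitely many values in \(\Theta\). In particular, \(\chi\) and \(\rho\) depend only on the law of \(\theta\).

The lower bounds for robust networks rest on a reduction to finite automata. Suppose that \(v(t)\) ranges over a given finite set. A machine has a finite set of states, an initial state, a map from the old state and \(v(t)\) to the new state, and a rational output vector for each state. Up to relabeling, there are countably many machines.

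**Lemma 2.** *If \(v(t)\) ranges over a finite set, then \(\mathcal E_{\rm rob}\) is at least the infimum of \(e\) over all machines, and \(\bar{\mathcal E}_{\rm rob}\) is at least the infimum of \(\bar e\) over all machines.*

**Proof.** Given a network and \(\delta>0\), round \(h(t)\) to a sufficiently fine grid at each \(t\ge1\). This is a \(\delta\)-perturbed run. It has finitely many states because \(a\) is bounded, and its finitely many output values can be approximated arbitrarily well by rational vectors. ∎

We can now state the main theorem of this letter.

**Theorem 3.** *For every environmental process \(\theta\) and every \(M>0\),*

\[
\max_{\mathcal P_M}\mathcal E_{\rm any}=\max_{\mathcal P_M}\mathcal E_{\rm net}=M\chi(\theta),\qquad
\max_{\mathcal P_M}\mathcal E_{\rm rob}=M\rho(\theta). \tag{4.1}
\]

*All three maxima are attained by one plant with \(G_t=Mu(t)\theta_t\) and a deterministic input \(u(t)\in\{0,1\}\).*

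**Proof.** For the upper bounds, let \((\eta_t)\) have finitely many distinct members, each a function of \(\theta\) with finitely many values in \(\Theta\). Let \(Z\) be the list of these members. Then \(\eta_t=\Psi_t(Z)\), where \(\Psi_t\) selects an entry of the list. The functions \(\gamma_t(z,w)=g(x,\Psi_t(z))\) form a finite family of continuous maps, which is periodic if \((\eta_t)\) is. By equation 2.2,

\[
\|G_t-\gamma_t(Z,w_t)\|\le M\|\theta_t-\eta_t\| .
\]

Theorem 2 gives \(\mathcal E_{\rm net}\le M\chi\) and \(\mathcal E_{\rm rob}\le M\rho\).

For the lower bounds, choose \(A>0\) with \(\Theta\subset[-A,A]^k\). Let the \(\xi_t\) be uniform on \([0,1]^k\), independent of one another and of \(\theta\). Let the \(i\)th coordinate of \(\psi(\vartheta,\xi)\) be \(A\) if the \(i\)th coordinate of \(\xi\) is at most \((1+\vartheta_i/A)/2\), and \(-A\) otherwise. Then \(E\psi(\vartheta,\xi_t)=\vartheta\). Consider the plant

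\[
y(t)=Mu(t)\psi(\theta_t,\xi_t),\qquad y(0)=0,\qquad U=[-1,1]. \tag{4.2}
\]

It belongs to \(\mathcal P_M\). The input will be 1 at times \(t_1<t_2<\cdots\) and 0 at all other times. Thus \(G_{t_j}=M\theta_{t_j}\), and \(v(t)\) ranges over a finite set that does not depend on the choice of these times. Assign a machine to each even \(j\) so that every machine occurs infinitely often. We choose the \(t_j\) inductively.

Let \(j\) be odd. However \(t_j\) is chosen, \(\mathcal F_{t_j}\) is the finite \(\sigma\)-field \(\mathcal H\) generated by \(y(t_1),\dots,y(t_{j-1})\). The sequence \(E[\theta_t\mid\mathcal H]\) is bounded in a finite-dimensional subspace of \(L^2\), so its range is relatively compact. By definition 2, there is \(t_j>t_{j-1}\) (with \(t_0=0\)) such that

\[
\|\theta_{t_j}-E[\theta_{t_j}\mid\mathcal H]\|\ge\chi-1/j .
\]

Every identifier then has error at least \(M(\chi-1/j)\) at time \(t_j\). Hence \(\mathcal E_{\rm any}\ge M\chi\).

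Let \(j\) be even. For \(t\ge t_{j-1}+2\), let \(M\eta_t\) be the output that the machine assigned to \(j\) would give at time \(t\) if we chose \(t_j=t\). Starting from its random state at time \(t_{j-1}+1\), the machine reads the symbol \((0,0)\) exactly \(t-t_{j-1}-2\) times and then reads \((0,1)\). The iterates of a map of a finite set into itself are eventually periodic. Hence \((\eta_t)\) agrees with a periodic sequence in \(L^2\) for large \(t\), and we can choose \(t_j\) with

\[
\|\theta_{t_j}-\eta_{t_j}\|\ge\rho-1/j .
\]

Every machine therefore has \(e\ge M\rho\), and lemma 2 gives \(\mathcal E_{\rm rob}\ge M\rho\). ∎

**Remark.** The value \(M\chi\) is also attained with additive noise. Take \(y(t)=Mu(t)\theta_t+\xi_t\), with independent \(\xi_t\) uniform on \([-1,1]^k\). The outputs between pulses carry no information. The vector \(\mathbf y\) of outputs at the earlier pulses has a bounded conditional density \(p(\mathbf y\mid\theta)\), supported in a fixed bounded set. Hence

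\[
\int E[p(\mathbf y\mid\theta)^2]\,p(\mathbf y)^{-1}\,d\mathbf y<\infty .
\]

Conditioning on \(\mathbf y\) is thus a Hilbert–Schmidt operator on square-integrable functions of \(\theta\). The sequence \(E[\theta_t\mid\mathbf y]\) again has relatively compact range, and the argument for odd \(j\) applies.

**Corollary 1.** *The following are equivalent.*

1. *The process \(\theta\) is adaptation-fit to within every error for every continuous plant.*
2. *For every continuous plant and every \(\epsilon>0\), there is a network with \(\|G_t-\alpha(t)\|^2<\epsilon\) for all large \(t\).*
3. *The set \(\{\theta_t:t\ge1\}\) is relatively compact in \(L^2\), or, equivalently, for convergence in probability.*

*Moreover, \(\mathcal E_{\rm rob}=0\) for every continuous plant if and only if \(\rho(\theta)=0\).*

**Proof.** Statement 2 implies statement 1, which implies statement 3 by theorem 3. For a continuous plant and \(\epsilon>0\), uniform continuity gives an \(M\) with \(|g(x,\vartheta)-g(x,\vartheta')|\le\epsilon+M|\vartheta-\vartheta'|\). The first part of the proof of theorem 3 then gives \(\mathcal E_{\rm net}\le\epsilon+M\chi\) and \(\mathcal E_{\rm rob}\le\epsilon+M\rho\). Together with equation 4.1, this proves the remaining assertions. ∎

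For stationary environments, both numbers can be read from the spectrum.

**Corollary 2.** *Suppose that \(E[\theta_t\cdot\theta_s]=\int e^{i(t-s)\lambda}F(d\lambda)\) for a finite measure \(F\) on \([0,2\pi)\). Then \(\chi^2\) is the mass of the continuous part of \(F\), and \(\rho^2=F\{\lambda:\lambda/2\pi\text{ is irrational}\}\).*

**Proof.** The map \(\theta_t\mapsto e^{it\lambda}\) extends to an isometry into \(L^2(F)\). The infima in definition 2 are unchanged by allowing complex scalars or enlarging the Hilbert space, so we may compute them in \(L^2(F)\).

For a finite set \(S\) of atoms, the sequence \(e^{it\lambda}1_S\) has relatively compact range, and it is periodic if the atoms are rational multiples of \(2\pi\). Its squared distance from \(e^{it\lambda}\) is \(F(S^c)\). This gives both upper bounds.

For any measure \(F'\le F\) with total mass \(|F'|\) and any \(\eta\in L^2(F)\),

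\[
\|e^{it\lambda}-\eta\|^2\ge|F'|-2\,{\rm Re}\int e^{it\lambda}\bar\eta\,dF' . \tag{4.3}
\]

Let \(F'\) be the continuous part of \(F\). By Wiener's lemma, the squared modulus of the integral tends to zero in Cesàro mean. For finitely many \(\eta\), the integrals therefore tend to zero along a common subsequence, and \(\chi^2\ge|F'|\).

Now let \(F'\) be the restriction of \(F\) to the irrational frequencies, and let \((\eta_t)\) have period \(\tau\). Along \(t=\tau,2\tau,\dots\), the function \(\eta_t\) is fixed, and the averages of \(e^{it\lambda}\) tend to zero boundedly \(F'\)-almost everywhere. Averaging equation 4.3 gives \(\rho^2\ge|F'|\). ∎

**Example 3.** If \(\theta_t\) is constant, periodic, or convergent in probability, then \(\rho=0\). Next, let \(\phi\) be uniform on \([0,2\pi)\). For any deterministic sequence \((c_t)\), the process \(\theta_t=\cos(\phi+c_t)\) lies in a two-dimensional subspace, so \(\chi=0\). It is accommodated for every continuous plant, whether or not it is observable. If \(c_t=t\omega\) with \(\omega/2\pi\) irrational, then \(\rho^2=1/2\). If instead \(\omega\) is uniform on \([0,2\pi)\) and independent of \(\phi\), then \(F\) is continuous and \(\chi^2=1/2\).

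**Example 4.** Continuity cannot be omitted from corollary 1, even for a constant environment. Let \(\theta\) be uniform on \([0,1]\) and let \(u(t)=1/t\). Let \(y(t)\) be the binary digit of \(\theta\) in position \(\lfloor1/u(t)\rfloor\), plus independent bounded noise of mean zero. The past is independent of that digit, so \(\|G_t-\hat y(t)\|^2=1/4\) for every \(t\). Theorem 5 of Lo (2009), which is stated for Borel plants, therefore needs an additional hypothesis. Its proof uses convergence of sample moments of the regressors. Either continuity or the stationarity in example 1 is sufficient.

## 5 Zero Entropy Is Equivalent to Adaptation Fitness on Average

The lower bounds in section 4 exploit rare times. When the error is averaged over time, compressibility takes the place of compactness.

**Definition 3.** A codebook of block length \(\ell\) is a finite nonempty set \(\mathcal C\subset(R^k)^\ell\). Its rate is \(\ell^{-1}\log|\mathcal C|\), and its distortion \(\Delta(\mathcal C)\) is given by

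\[
\Delta(\mathcal C)^2=\limsup_{T\to\infty}\frac1T\sum_{s=1}^TE\min_{c\in\mathcal C}\frac1\ell\sum_{i=0}^{\ell-1}|\theta_{s+i}-c_i|^2 .
\]

Let \(D(R)\) be the infimum of \(\Delta(\mathcal C)\) over all codebooks of rate at most \(R\), and put \(\kappa(\theta)=\lim_{R\downarrow0}D(R)\).

**Theorem 4.** *For every environmental process, every plant in \(\mathcal P_M\), and every \(R>0\),*

\[
\bar{\mathcal E}_{\rm rob}^{\,2}\le M^2D(R)^2+8B^2R . \tag{5.1}
\]

*Moreover, \(\sup_{\mathcal P_M}\bar{\mathcal E}_{\rm rob}=M\kappa(\theta)\).*

**Proof.** Let \(\mathcal C\) have rate at most \(R\). By projection, we may assume that \(\mathcal C\subset\Theta^\ell\). Put \(\lambda=1/(8B^2)\). For \(y\in Y\), the function \(z\mapsto e^{-\lambda|y-z|^2}\) is concave on \(Y\), because its Hessian is negative semidefinite wherever \(2\lambda|y-z|^2\le1\).

For a starting time \(s\) and \(0\le i\le\ell\), define

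\[
\omega_i(c)=\exp\Big(-\lambda\sum_{j<i}|y(s+j)-g(x_{s+j},c_j)|^2\Big),\qquad N_i=\sum_{c\in\mathcal C}\omega_i(c).
\]

For \(i<\ell\), let \(\hat g_{s,i}=N_i^{-1}\sum_c\omega_i(c)g(x_{s+i},c_i)\). Concavity gives

\[
N_{i+1}\le N_i\exp(-\lambda|y(s+i)-\hat g_{s,i}|^2).
\]

Let \(c^*\) be a codeword nearest to \((\theta_s,\dots,\theta_{s+\ell-1})\). Since \(N_0=|\mathcal C|\) and \(N_\ell\ge\omega_\ell(c^*)\),

\[
\sum_{i<\ell}|y(s+i)-\hat g_{s,i}|^2\le\sum_{i<\ell}|y(s+i)-g(x_{s+i},c_i^*)|^2+8B^2\ell R .
\]

For \(\mathcal G_t\)-measurable \(X\), we have \(\|y(t)-X\|^2=\|y(t)-G_t\|^2+\|G_t-X\|^2\). Both predictions of \(y(s+i)\) above are \(\mathcal G_{s+i}\)-measurable, so equation 2.2 yields

\[
\sum_{i<\ell}\|G_{s+i}-\hat g_{s,i}\|^2\le M^2E\sum_{i<\ell}|\theta_{s+i}-c_i^*|^2+8B^2\ell R .
\]

Put \(\hat g_t=\ell^{-1}\sum_{i<\ell}\hat g_{t-i,i}\). Summing over \(s\) and using convexity of the squared norm gives \(\bar e(\hat g)^2\le M^2\Delta(\mathcal C)^2+8B^2R\).

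For large \(t\), \(\hat g_t\) is a fixed continuous \(Y\)-valued function of the window of length \(\ell+p+q+1\). Lemma 1, with one symbol and \(J=1\), approximates it robustly to any accuracy. This proves equation 5.1, and letting \(R\downarrow0\) gives \(\bar{\mathcal E}_{\rm rob}\le M\kappa\).

For the converse, let \(0<\beta\le1/4\), and take \(\psi\) and \(\xi_t\) as in equation 4.2. Let the \(\nu_t\) be Bernoulli variables with mean \(\beta\), independent of one another and of everything else. The plant

\[
y(t)=(M/\beta)\,\nu_t\,\psi(\theta_t,\xi_t),\qquad y(0)=0,\qquad u(t)=0, \tag{5.2}
\]

with disturbance \((\nu_t,\xi_t)\), is in \(\mathcal P_M\) and has \(G_t=M\theta_t\). Put

\[
H_\beta=-\beta\log\beta-(1-\beta)\log(1-\beta)+k\beta\log2 .
\]

Call a block of \(\ell\) plant outputs sparse if at most \(2\beta\ell\) of them are nonzero. There are at most \(e^{\ell H_{2\beta}}\) sparse blocks. By Chebyshev's inequality, any \(\ell\) consecutive outputs form a sparse block with probability at least \(1-1/(\beta\ell)\).

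Fix a machine with \(N\) states and output \(\alpha\). The block \((\alpha(s),\dots,\alpha(s+\ell-1))/M\) is determined by the state at time \(s-1\) and by \(y(s-1),\dots,y(s+\ell-2)\). Let \(\mathcal C\) consist of the blocks obtained from all states and all sparse blocks of plant outputs. Its rate is at most \(H_{2\beta}+\ell^{-1}\log N\), which is less than \(2H_{2\beta}\) for large \(\ell\). Since \(\Theta\) and the outputs of the machine are bounded,

\[
M^2\Delta(\mathcal C)^2\le\bar e(\alpha)^2+O(1/\ell).
\]

Letting \(\ell\to\infty\) gives \(\bar e(\alpha)\ge MD(2H_{2\beta})\). By lemma 2, \(\bar{\mathcal E}_{\rm rob}\ge MD(2H_{2\beta})\), and this tends to \(M\kappa\) as \(\beta\to0\). ∎

Now let \(\theta\) be strictly stationary and indexed by all integers. We use three standard facts about the shift on its path space (see Walters, 1982; Glasner, 2003):

1. The events whose shifted indicators form a process of zero entropy rate constitute an invariant \(\sigma\)-field \(\Pi\), the Pinsker \(\sigma\)-field.
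2. The shifts of any finite-valued \(\Pi\)-measurable variable form a process of zero entropy rate.
3. The remote past of the process formed by the shifts of any finite-valued function of \(\theta\) is contained in \(\Pi\), up to null sets.

**Theorem 5.** *If \(\theta\) is strictly stationary, then \(\kappa(\theta)=\|\theta_0-E[\theta_0\mid\Pi]\|\) and*

\[
\sup_{\mathcal P_M}\bar{\mathcal E}_{\rm any}=\sup_{\mathcal P_M}\bar{\mathcal E}_{\rm net}=\sup_{\mathcal P_M}\bar{\mathcal E}_{\rm rob}=M\kappa(\theta).
\]

*In particular, these errors vanish if and only if \(\theta\) has zero Kolmogorov–Sinai entropy.*

**Proof.** Put \(\kappa_0=\|\theta_0-E[\theta_0\mid\Pi]\|\). By theorem 4, it suffices to show that \(\kappa\le\kappa_0\) and that \(\sup\bar{\mathcal E}_{\rm any}\ge M\kappa_0\). We write \(H\) for entropy and \(I\) for mutual information.

Let \(\eta_0\) be finite-valued and \(\Pi\)-measurable, with shifts \(\eta_t\). Let \(\mathcal C\) consist of the values of \((\eta_1,\dots,\eta_\ell)\) that have probability at least \(e^{-R\ell}\). Its rate is at most \(R\). By Markov's inequality, the block falls outside \(\mathcal C\) with probability at most \(H(\eta_1,\dots,\eta_\ell)/(R\ell)\), which tends to zero as \(\ell\to\infty\). Hence \(D(R)\le\|\theta_0-\eta_0\|\) for every \(R>0\). Letting \(\eta_0\) approach \(E[\theta_0\mid\Pi]\) gives \(\kappa\le\kappa_0\).

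For the lower bound, apply a fixed quantizer to \(\theta_t\) to obtain a finite-valued \(X_t\in\Theta\) with \(|X_t-\theta_t|\le\epsilon\). Let \(\mathcal T_t=\sigma(X_s:s\le t)\) and \(d_n=\|X_0-E[X_0\mid\mathcal T_{-n}]\|\). By reverse martingale convergence and the third fact above,

\[
\lim_nd_n\ge\|X_0-E[X_0\mid\Pi]\|\ge\kappa_0-\epsilon .
\]

Fix \(n\ge1\) with \(d_n\ge\kappa_0-2\epsilon\).

For the plant in equation 5.2, the vector \(\mathbf y=(y(1),\dots,y(T))\) has entropy at most \(TH_\beta\). Put \(I_t=I(X_t;\mathbf y\mid\mathcal T_{t-n})\). Then \(I_t\le H(\mathbf y\mid\mathcal T_{t-n})-H(\mathbf y\mid\mathcal T_t)\), and telescoping gives

\[
\sum_{t=1}^TI_t\le nH(\mathbf y)\le nTH_\beta .
\]

By Pinsker's inequality,

\[
\|E[X_t\mid\mathbf y,\mathcal T_{t-n}]-E[X_t\mid\mathcal T_{t-n}]\|^2\le\tfrac12({\rm diam}\,\Theta)^2I_t .
\]

For \(t\le T\), the output \(\alpha(t)\) of any identifier is a function of \(\mathbf y\). Thus

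\[
\|X_t-\alpha(t)/M\|^2\ge\|X_t-E[X_t\mid\mathbf y,\mathcal T_{t-n}]\|^2\ge d_n^2-\tfrac12({\rm diam}\,\Theta)^2I_t .
\]

Averaging over \(t\) gives the lower bound \(d_n^2-\frac12({\rm diam}\,\Theta)^2nH_\beta\), whatever the identifier. Letting \(\beta\to0\) and replacing \(X_t\) by \(\theta_t\), we obtain \(\sup\bar{\mathcal E}_{\rm any}\ge M(d_n-\epsilon)\ge M(\kappa_0-3\epsilon)\). Since \(\epsilon\) is arbitrary, the formulas follow.

Finally, \(\kappa_0=0\) means that every \(\theta_t\) is \(\Pi\)-measurable, which is equivalent to zero entropy of the shift. ∎

**Remark.** The network in theorem 4 depends only on \(g\), the bounds on the signals, the codebook, and the desired accuracy. It does not otherwise depend on the input or the noise. If \((\theta,u,y)\) is jointly stationary, then \(\|G_t-\hat g_t\|\) is constant for large \(t\), so the upper bounds of theorem 4 hold for \(\mathcal E_{\rm rob}\) as well.

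**Example 5.** The sinusoid of unknown frequency in example 3 is generated by the map \((\phi,\omega)\mapsto(\phi+\omega,\omega)\), which has zero entropy. It therefore has \(\kappa=0\) although \(\chi^2=1/2\). For a finite-valued stationary ergodic environment with entropy rate \(h_0\), the Shannon–McMillan theorem gives \(D(R)=0\) for \(R>h_0\). Equation 5.1 then gives \(\bar{\mathcal E}_{\rm rob}^{\,2}\le8B^2h_0\), which is small for an environment that switches rarely.

## 6 Conclusion

This letter gives the exact worst-case performance of accommodative networks for series-parallel identification over an infinite horizon. The error is \(M\chi(\theta)\) for ideal networks, \(M\rho(\theta)\) for networks that tolerate perturbations, and \(M\kappa(\theta)\) for the latter when the error is averaged over time. An environmental process is adaptation-fit for every continuous plant exactly when it is relatively compact in probability, and in that case a finite network attains any prescribed accuracy at all large times.

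The results concern existence and do not bound the number of neurons or the length of the transient. The networks that approach \(M\chi\) may require an exactly specified initial state. Theorem 3 shows that some such loss of robustness is unavoidable whenever \(\chi<\rho\).
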